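# WHEN CURL IMPROVES ACCURACY: THE STATISTICAL COST OF A CONVEX FORECASTING LOSS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a stop-gradient update can be more accurate than every convex loss that sees the same forecasts and targets. Each of $n$ training windows contains $H+1$ successive forecasts of one outcome. On Markov problems with at most two random states, regressing each forecast on its detached successor gives excess squared error at most $3/n$. We prove that the best convex per-window loss has worst-case error $\Theta(n^{-2/(H+2)})$, with constants independent of $n$ and $H$. The loss may be biased, nonsmooth, and tuned to the sample size. Replacing the detached rule by any such loss therefore requires a sample exponential in the horizon. With separate parameters at each forecast origin, the best loss of condition number $\kappa$ has error $\Theta(\kappa^{-2/H}+1/n)$. Both lower bounds follow from an inequality that forces an accurate loss to grow geometrically in scale across origins. A complementary result covers smooth nonconvex losses for linear forecasters.

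## 1 Introduction

Suppose that many different histories lead to one state, where a fair coin decides the outcome. MSE fits each history to its own toss. A rule that moves each forecast toward the next forecast pools all the tosses. This temporal-difference rule (Sutton, 1988) detaches the later forecast, so its update field has nonzero curl. We ask whether a well-designed scalar loss could achieve the same accuracy.

Detachment also appears in forecasting objectives such as DBLoss (Qiu et al., 2025) and AliO (Park et al., 2025). A recent audit shows that their fields are nonconservative, and that curl and sample coupling are logically independent properties (Anonymous, 2027). It also asks whether curl benefits accuracy. Its scalar controls leave this question open, because each changes other properties of the rule as well. An affirmative answer needs a bound on all competing losses at once.

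We prove such a bound for convex per-window losses and show that it is sharp. The main difficulty is that a loss need not be exactly consistent. Squared differences between successive forecasts approximate detachment when their weights increase rapidly. We show that every accurate convex loss must contain a similar hierarchy of scales, and we determine its cost.

The contributions are:

- **A sharp rate for convex losses.** With parameters shared across origins, the optimal worst-case error is of order $n^{-2/(H+2)}$. Detachment attains order $1/n$ with the same model and information.
- **A sharp conditioning boundary.** With separate parameters at each origin, matching the detached rule requires condition number $(cn)^{H/2}$.
- **Optimality of MSE for linear forecasters.** On Gaussian autoregressions, no smooth mean-consistent loss on nearby forecast windows improves the asymptotic covariance of MSE, although a detached rule can.

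## 2 Forecast windows and learning rules

Fix integers $n,H\ge1$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

**Forecast one outcome from successive origins.** A *problem* consists of a finite time-homogeneous Markov chain, disjoint closed sets of states $S_0,S_1$, and $n$ starting states, with repeats allowed. From every start, $X_{H+1}\in S_0\cup S_1$ almost surely. The target is $Y=\mathbf 1\{X_{H+1}\in S_1\}$. Each start produces one independent training window $(X^i_0,\dots,X^i_H;Y^i)$. The ideal forecast $v(x)$ is the probability of reaching $S_1$ from $x$.

We restrict the amount of randomness. Every state has one successor, except for at most two *coins* outside $S_0\cup S_1$, which have two. The number of states is unrestricted. A problem is *layered* if no state can occur at two different origins $t\in\{0,\dots,H\}$.

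**Measure error on a fresh window.** The model is a table $f(x)$, so it always contains $v$. Unseen states receive the forecast $1/2$. For a fresh window from a uniformly chosen start, define

$$R=\max_{0\le t\le H}\mathbb E\big(\hat f(X_t)-v(X_t)\big)^2 .$$

This is the fixed-design excess MSE at the worst origin. The expectation includes the training sample.

**Compare a detached rule with all convex losses.** Write $f_t=f(X_t)$ for $t\le H$, and $f_{H+1}=Y$. The *detached rule* backpropagates through

$$\tfrac12\sum_{t=0}^H\big(f_t-\mathrm{sg}(f_{t+1})\big)^2 .$$

Its output field $g_t=f_t-f_{t+1}$ has a nonsymmetric Jacobian. Its fitted table is the unique zero of the parameter field summed over the training windows.

A *convex loss* is a pair $\ell^0,\ell^1:\mathbb R^{H+1}\to[0,\infty]$ of lower semicontinuous convex functions that are finite on $(0,1)^{H+1}$ and have bounded sublevel sets. Its fitted table minimizes

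$$\sum_{i=1}^n\ell^{Y^i}\big(f(X^i_0),\dots,f(X^i_H)\big).$$

The loss may depend on $n$ and $H$. If there are several minimizers, we evaluate the worst selection. This class contains MSE, MAE, and log loss, together with any added norm penalties on transformed residuals or forecast revisions.

## 3 Shared parameters: A sharp rate for convex losses

**Theorem 1 (Statistical cost of a convex loss).** *For all $n,H\ge1$, the detached rule has $R\le3/n$ on every problem, whereas*

$$c\,n^{-2/(H+2)}\ \le\ \inf_{\ell\ \mathrm{convex}}\ \sup_{\mathrm{problems}}R\ \le\ 518\,n^{-2/(H+2)} .$$

To guarantee error $\eta$, the detached rule needs only $\lceil3/\eta\rceil$ windows. Every convex loss needs at least $(c/\eta)^{(H+2)/2}$. When $n\le2^H$, the worst-case error of every convex loss is bounded below by an absolute constant.

**Geometric weights attain the rate.** For $0<\lambda\le1/4$, consider

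$$\ell_\lambda=\sum_{t=0}^H\lambda^{-t}(f_t-f_{t+1})^2 .$$

Each forecast feels a backward pull of relative strength $\lambda$, which causes bias of order $\lambda$. A state seen at different origins receives unequal weights, which inflates variance by at most $\lambda^{-H}$. Balancing $\lambda^2$ against $\lambda^{-H}/n$ gives the upper bound (Appendix A).

**Every accurate loss has geometric scales.** For a differentiable, strongly convex loss, define its profile and scale at origin $t$ by

$$p_t^y(a)=\min\{\ell^y(f):f_t=a\},\qquad \sigma_t=(p_t^0-p_t^1)'(1/2).$$

The scale measures how strongly the target acts on forecast $t$ after the other forecasts adjust.

**Proposition 2 (Forced growth of scale).** *There are absolute constants $r_0,C>0$ with the following property. If a differentiable, strongly convex loss has $R\le r^2$ on every layered problem, where $0<r\le r_0$, then*

$$0<\sigma_t\le Cr\,\sigma_{t+1}\qquad(0\le t<H).$$

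The proof compares two losses for forecast $t+1$. In the first, forecast $t$ is free. In the second, it is held near $1/2$. Accuracy after a random branch forces both to be nearly proper scoring rules. Accuracy before a merge of histories forces them nearly to touch at $1/2$. Their difference is nonnegative, and a discrete Grönwall argument propagates its smallness over an interval of fixed length. On that interval the difference is at most of order $r\sigma_{t+1}$, yet it must reach order $\sigma_t$.

One further problem places the same coin at origins $0$ and $H$. Accuracy there requires $\sigma_H\le Cnr^2\sigma_0$. Together, the two inequalities give $n(Cr)^{H+2}\ge1$. Appendix B gives the proof, including the reduction from nonsmooth losses.

**Either curl or coupling removes the obstruction.** Suppose that a rule may also test whether two states it sees are equal. The lower bound is unchanged, because its proof uses only windows whose states are distinct. Across windows, however, equality tests permit the convex objective

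$$\sum_x\Big(\sum_{(i,t):X^i_t=x}(f^i_t-f^i_{t+1})\Big)^2 .$$

This is the squared norm of the detached update, a known construction (Sutton et al., 2008; Feng et al., 2019). Its minimizer is the detached solution. Dividing each state's detached update by its visit count gives a coupled rule with curl and the same solution. No estimator has worst-case error below $1/(16n)$ (Appendix B.1). We therefore obtain the rate for all four classes in Proposition 11 of Anonymous (2027).

Table 1: Optimal worst-case error when states may be tested for equality.

| | Gradient of a convex loss | Curl allowed |
|---|---|---|
| Separable over windows | $\Theta(n^{-2/(H+2)})$ | $\Theta(1/n)$ |
| Coupled across windows | $\Theta(1/n)$ | $\Theta(1/n)$ |

## 4 Separate parameters: A sharp conditioning boundary

In a layered problem, each origin has its own parameters, as with separate output heads for different lead times. Geometric weights then cause no variance inflation, but Proposition 2 still applies. Call a loss *$\kappa$-conditioned* if, for some $\mu>0$, both $\ell^y$ are $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradients.

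**Theorem 3 (Accuracy at a given condition number).** *For all $n,H\ge1$ and $\kappa\ge1$,*

$$c\Big(\kappa^{-2/H}+\frac1n\Big)\le\inf_{\ell\ \kappa\text{-conditioned}}\ \sup_{\text{layered problems}}R\le C\Big(\kappa^{-2/H}+\frac1n\Big).$$

A condition number polynomial in $H$ thus leaves a constant error at every sample size.

**The detached field is polynomially conditioned.** Its Jacobian $J$ has norm at most two. For $d\in\mathbb R^{H+1}$, with $d_{H+1}=0$,

$$d^\top Jd=\tfrac12d_0^2+\tfrac12\sum_{t=0}^H(d_t-d_{t+1})^2\ge\frac{\|d\|^2}{2(H+1)^2}.$$

The ratio of its Lipschitz constant to its strong-monotonicity constant is therefore at most $4(H+1)^2$. Among separable output fields with this ratio, one with curl has error at most $3/n$, while every gradient field has worst-case error at least $c$. This comparison holds the model, information, separability, and conditioning bound fixed.

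## 5 Linear forecasters: MSE is optimal among consistent losses

The preceding lower bounds use many rarely visited states. An efficiency gap also occurs for a fixed linear model on one stationary series. Here we drop convexity and require exact consistency.

Let $f_k\in\mathbb R^H$ forecast $y^{(k)}=(y_{k+1},\dots,y_{k+H})$. A *block loss* $\ell(f_1,\dots,f_K;y_2,\dots,y_{K+H})$ scores $K$ consecutive forecasts and is $C^2$ in them. Call it *mean-consistent* if $\mathbb E[\nabla_{f_k}\ell\mid\mathcal F_k]=0$ for every $k$ at the forecasts $f_j=\mathbb E[y^{(j)}\mid\mathcal F_j]$, for every adapted process on a finite filtered probability space.

**Proposition 4 (Consistent losses do not link origins).** *Every mean-consistent block loss satisfies*

$$\nabla_{f_k}\ell=A_k(f_k;y_2,\dots,y_k)\,(f_k-y^{(k)})$$

*for some matrix-valued functions $A_k$.*

Now fit $f_t=Wx_t$, with $x_t=(y_t,\dots,y_{t-L+1})$, by summing the loss over consecutive blocks. The *sandwich covariance* is $M^{-1}VM^{-1}$, where $M$ is the expected parameter Hessian and $V$ is the long-run gradient covariance, both at the true $W$.

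**Corollary 5 (Optimality of MSE).** *Let $y$ be a centered, nondegenerate, stationary Gaussian autoregression of order at most $L$. Let $\ell$ be mean-consistent with $K\le L+1$. Suppose that its first two forecast derivatives have polynomial growth and that $M$ is invertible. Then its sandwich covariance is at least that of MSE in the positive-semidefinite order.*

**Detachment can beat this bound.** Regress $f_{t,h}$ on $\mathrm{sg}(f_{t+1,h-1})$, with $f_{t+1,0}=y_{t+1}$. This field satisfies the same consistency condition, and its zero is the iterated least-squares forecast. For white noise and $H\ge L$, its asymptotic covariance has trace $L(L+1)/2$, compared with $LH$ for MSE (Appendix C). The advantage of iteration over MSE is classical. Corollary 5 extends the comparison to every loss in the stated class.

## 6 Related work

Sutton (1988) identifies batch temporal-difference learning with prediction in the empirical Markov chain. Grünewälder & Obermayer (2011) compare it with Monte Carlo regression, and Cheikhi & Russo (2023) characterize its asymptotic advantage through trajectory pooling. Our merge probe is their pooling example, and our $3/n$ bound is an elementary instance of this advantage. The new part of Theorem 1 is the sharp rate over all convex losses.

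Barnard (1993) shows that the temporal-difference field is generally not a gradient. This does not exclude another loss with an equally accurate minimizer. Residual algorithms differentiate through the later forecast and incur double-sampling bias (Baird, 1995). The loss $\ell_\lambda$ is a reweighted residual objective. Li (2008) compares the residual and detached algorithms in the worst case, and Shen et al. (2026) study stationarity and convergence of stop-gradient objectives.

The closest comparison with an entire class of losses is the efficiency gap of Dimitriadis et al. (2020). For multiple quantiles and for Value at Risk with Expected Shortfall, they show that estimating equations can have smaller asymptotic covariance than all consistent losses. Theorem 1 separates rates of convergence and allows biased losses that change with $n$. Proposition 4 applies the Hessian-symmetry method used there and by Fissler & Ziegel (2016) to successive conditional means. Its single-origin case is the Bregman characterization (Savage, 1971). The functions $w_t$ in Appendix B are approximate versions of the weights of proper binary losses (Reid & Williamson, 2010). Bhansali (1997) and Somalwar et al. (2026) compare direct and iterated forecasts.

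## 7 Scope and conclusion

Curl can improve accuracy beyond what any convex per-window loss achieves. An accurate loss must increase its scale geometrically across origins. With shared parameters, this costs exponentially many samples. With separate parameters, it costs an exponential condition number. Rescaling the output gradients of $\ell_\lambda$ by origin removes its scale disparity, but the rescaled output field has curl.

Theorems 1 and 3 are worst-case results for tabular models under a fixed design. Their lower-bound constants are small and have not been optimized. They do not cover nonconvex losses or auxiliary outputs, and the best rate for convex batch losses without access to states remains open. The detached rule relies on the Markov property. Our results do not establish that the curl of DBLoss or AliO improves benchmark accuracy.

## A Upper bounds: Detachment and geometric weights

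### A.1 Weighted plug-in forecasts

A window visits each coin at most once, since a reachable cycle through a coin could delay entry into $S_0\cup S_1$ beyond time $H+1$.

Fix weights $1\le\gamma_t\le\Lambda$. For a coin $z$ with successors $z^\pm$, let $\pi_z$ be the probability of $z^+$. Let $\hat\pi_z$ be its training frequency when a visit at origin $t$ has weight $\gamma_t$, or $1/2$ if $z$ is unseen. Let $\tilde v$ be the probability of reaching $S_1$ under these estimated transitions. Then $\tilde v(X^i_{H+1})=Y^i$, and every observed state $x$ satisfies

$$\sum_{(i,t):\,t\le H,\ X^i_t=x}\gamma_t\big(\tilde v(x)-\tilde v(X^i_{t+1})\big)=0.\tag{1}$$

**Lemma 6 (Plug-in risk).** *The table equal to $\tilde v$ on observed states has $R\le3\Lambda/n$. On layered problems, it has $R\le3/n$.*

*Proof.* Telescoping $\tilde v$ along a fresh window gives

$$\tilde v(X_t)-v(X_t)=\sum_z\Pr(z\text{ is visited at or after }t\mid X_t)\,(\hat\pi_z-\pi_z)\big(\tilde v(z^+)-\tilde v(z^-)\big).$$

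Its mean square is at most $2\sum_z\rho_z\mathbb E(\hat\pi_z-\pi_z)^2$, where $\rho_z$ is the probability that the fresh window visits $z$.

The number $N_z$ of training visits is a sum of independent Bernoulli variables with total mean $n\rho_z$. Given the arrival times, the tosses at $z$ are independent, so their conditional mean-square error is at most

$$\frac{\Lambda}{4\max(N_z,1)}\le\frac{\Lambda}{2(N_z+1)}.$$

For $\rho_z>0$,

$$\mathbb E\frac1{N_z+1}=\int_0^1\mathbb E s^{N_z}\,ds\le\int_0^1e^{-n\rho_z(1-s)}ds\le\frac1{n\rho_z}.$$

The two coins therefore contribute at most $2\Lambda/n$.

The fresh window can reach an unseen state only if it crosses some coin edge strictly earlier than every training window does. Fix one of the at most four edges. Let $T_i\le\infty$ be its crossing time in window $i$, and let $T_i'$ be an independent copy. The probability of this event is at most

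$$\frac1n\sum_i\Pr\Big(T_i'<\min_{j\ne i}T_j\Big)=\frac1n\sum_i\Pr\Big(T_i<\min_{j\ne i}T_j\Big)\le\frac1n .$$

An unseen state has squared error at most $1/4$, so these states add at most $1/n$. In a layered problem, all visits to a coin have equal weight, and $\Lambda$ can be replaced by one. □

With $\gamma_t=1$, equation (1) says that $\tilde v$ is a zero of the detached field. This zero is unique. The difference of two zeros averages its next values, so its maximum modulus propagates along a training window to the terminal value zero. Lemma 6 thus gives the bound $3/n$ in Theorem 1.

### A.2 Bias and conditioning of the geometric loss

Take $\gamma_t=\lambda^{-t}$ with $\lambda\le1/4$. With $d_{H+1}=0$, the shift $(d_t)\mapsto(d_{t+1})$ has norm at most $\sqrt\lambda\le1/2$ in the $\gamma$-weighted norm. Hence

$$\tfrac14\sum_t\gamma_td_t^2\le\sum_t\gamma_t(d_t-d_{t+1})^2\le\tfrac94\sum_t\gamma_td_t^2 .\tag{2}$$

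In particular, $\ell_\lambda$ is $9\lambda^{-H}$-conditioned.

Let $M$ be half the Hessian of the empirical objective, and let $\omega(x)$ be the total weight of visits to $x$. Equation (2) gives $M\succeq\frac14\operatorname{diag}(\omega)$. The matrix $M$ is a weighted graph Laplacian grounded at the window ends. Column $z$ of its inverse is harmonic away from $z$, so the maximum principle yields

$$0\le(M^{-1})_{xz}\le(M^{-1})_{zz}\le4/\omega(z).$$

By (1), half the empirical gradient at $\tilde v$ has coordinates

$$b_z=\sum_{(i,t):\,1\le t\le H,\ X^i_t=z}\gamma_{t-1}\big(\tilde v(z)-\tilde v(X^i_{t-1})\big).$$

These vanish except at the at most four successors of coins, and $|b_z|\le\lambda\omega(z)$. Since $\hat f-\tilde v=-M^{-1}b$, we have $|\hat f-\tilde v|\le16\lambda$ on observed states. Lemma 6 gives

$$R\le512\lambda^2+6\lambda^{-H}/n,$$

with $6/n$ as the second term on layered problems.

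Choose $\lambda=n^{-1/(H+2)}$ for Theorem 1 and $\lambda=(9/\kappa)^{1/H}$ for Theorem 3. If the chosen value exceeds $1/4$, use MSE instead. It is $1$-conditioned and has $R\le1\le16\lambda^2$. This proves both upper bounds. □

## B Lower bounds: Probes and forced growth of scale

In Appendices B.1–B.3, the loss is differentiable and strongly convex, and $R\le r^2$ on every layered problem. Partial minimization preserves both properties of the loss. Put $\epsilon=100r$ and assume $\epsilon\le\epsilon_0$, a sufficiently small absolute constant. For any pair of functions $h^0,h^1$, write $h^u=(1-u)h^0+uh^1$.

### B.1 Merge and branch probes

A *private path* is a deterministic path used by one start. A *track* is a deterministic path of new states that determines the target and remains free of repeats throughout the window. Define

$$m_t^y(a,b)=\min\{\ell^y(f):f_t=a,\ f_{t+1}=b\}.$$

In each probe, windows that share a track have the same target and visit the same designated states at the same origins. Given the forecasts at those states, their remaining optimal coordinates coincide. We may therefore minimize over all remaining coordinates separately in each window.

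**Merge probe $(t,u)$.** The $n$ starts follow private paths to one coin at origin $t$. For $t=0$, they start at that coin. It leads to a track with target one with probability $u$, and otherwise to a track with target zero.

Every estimator of a Bernoulli mean from $n$ tosses has worst-case squared error at least $1/[4(1+\sqrt n)^2]$ (Hodges & Lehmann, 1950). The probes with $t=0$ therefore give

$$r^2\ge\frac1{16n}.\tag{3}$$

This bound holds for any estimator and does not require small $\epsilon$.

Let $\hat u$ be the frequency of target one. The fitted value $b$ at the coin minimizes $p_t^{\hat u}$. For $t\ge1$, a window with target $y$ has the fitted value $\alpha^y=\arg\min_a m_{t-1}^y(a,b)$ at origin $t-1$. By (3) and the risk bound,

$$\mathbb E\big[(\hat u-u)^2+(b-u)^2+\hat u(\alpha^1-u)^2+(1-\hat u)(\alpha^0-u)^2\big]\le6r^2 .$$

For $u\in[0.1,0.9]$, **some sample therefore has $\hat u,b,\alpha^0,\alpha^1$ all within $\epsilon$ of $u$.** For $t=0$, omit the $\alpha^y$.

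**Branch probe $(t,s,u)$.** Let $t<H$, $0.3\le u\le s\le0.5$, and $\pi=(1-s)/(1-u)\in[5/7,1]$. Private paths merge in a state $x$ at origin $t$. With probability $1-\pi$, this state leads to its own track with target one. Otherwise it leads to a coin $z$ as in the merge probe. Thus $v(x)=s$ and $v(z)=u$.

Let $\hat\pi,\hat u$ be the two empirical frequencies. When $z$ is observed, the fitted values $(a,b)$ at $(x,z)$ minimize

$$\hat\pi\,m_t^{\hat u}(a,b)+(1-\hat\pi)\,p_t^1(a).\tag{4}$$

The same bounds give

$$\mathbb E\big[(a-s)^2+\pi(b-u)^2+(\hat\pi-\pi)^2+\hat\pi(\hat u-u)^2\big]\le10r^2 .$$

Hence **some sample has $|a-s|,|b-u|,|\hat\pi-\pi|,|\hat u-u|\le\epsilon$.** Each use of a probe below refers to such a sample.

### B.2 Profiles are nearly proper

**Lemma 7 (Profile derivatives).** *For $a\in[0.2,0.8]$ and $u\in[0,1]$,*

$$(p_t^u)'(a)=w_t(a)\big(\beta_t(a)-u\big),$$

*where $|\beta_t(a)-a|\le3\epsilon$ and $0<\sigma_t/9\le w_t(a)\le9\sigma_t$. For $b,u\in[1/4,3/4]$,*

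$$p_t^u(b)-\min p_t^u\le9\sigma_t\big(|b-u|+3\epsilon\big)^2.\tag{5}$$

*Proof.* The merge probe $(t,a+2\epsilon)$ gives $u_+\in[a+\epsilon,a+3\epsilon]$ such that the minimizer of $p_t^{u_+}$ exceeds $a$. Thus $(p_t^{u_+})'(a)<0$. Similarly, $(p_t^{u_-})'(a)>0$ for some $u_-\in[a-3\epsilon,a-\epsilon]$.

The derivative is affine in $u$, with slope $-w_t(a)$, where $w_t=(p_t^0-p_t^1)'$. Therefore $w_t(a)>0$, and the zero $\beta_t(a)$ lies between $u_-$ and $u_+$.

By convexity, $w_t\beta_t=(p_t^0)'$ is increasing and $w_t(1-\beta_t)=-(p_t^1)'$ is decreasing. Since $\beta_t\in[0.1,0.9]$, any two values of $w_t$ on $[0.2,0.8]$ differ by a factor of at most nine. One of them is $w_t(1/2)=\sigma_t$.

Finally, the minimizer $b^*$ of $p_t^u$ lies within $3\epsilon$ of $u$. The tangent bound $p_t^u(b)-p_t^u(b^*)\le|(p_t^u)'(b)|\,|b-b^*|$ gives (5). □

### B.3 Proof of Proposition 2

Fix $t<H$. Write $m=m_t$ and $q=p_{t+1}$, so that $q^y(b)=\min_a m^y(a,b)$. Define

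$$D^y(a,b)=m^y(a,b)-q^y(b)\ge0,\qquad F(a,b,u)=m^u(a,b)-\min q^u\ge D^u(a,b).$$

For $u,u'\in[1/4,3/4]$, nonnegativity gives $D^y\le4D^u$ and $D^{u'}\le(1+4|u'-u|)D^u$. If also $b\in[1/4,3/4]$, then (5) yields

$$F(a,b,u')\le(1+4|u'-u|)F(a,b,u)+9\sigma_{t+1}\big(|b-u'|+3\epsilon\big)^2.\tag{6}$$

At the fitted point of a branch probe, the first-order conditions for (4) give $\nabla m^{\hat u}(a,b)=(\phi,0)$, where

$$\phi=\frac{1-\hat\pi}{\hat\pi}\,w_t(a)\big(1-\beta_t(a)\big)\in[0,9\sigma_t].$$

Convexity then implies, for all $(a',b')$,

$$F(a',b',\hat u)\ge F(a,b,\hat u)+\phi\,(a'-a).\tag{7}$$

**Step 1: Propagate the gap.** Let $N\ge1$ be an integer with $\delta=0.2/N\ge\epsilon$. For $k=0,\dots,N$, use the branch probe $(t,0.5,0.5-k\delta)$. Denote its fitted values and frequency $\hat u$ by $(a_k,b_k,u_k)$, and put $F_k=F(a_k,b_k,u_k)$. We have

$$|a_{k+1}-a_k|\le2\epsilon,\qquad|u_{k+1}-u_k|\le3\delta,\qquad|b_k-u_{k+1}|\le3\delta.$$

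Apply (7) at probe $k+1$ with $(a',b')=(a_k,b_k)$, and then apply (6). This gives

$$F_{k+1}\le(1+12\delta)F_k+324\,\delta^2\sigma_{t+1}+18\,\epsilon\sigma_t .$$

Since $(1+12\delta)^N\le e^{2.4}$,

$$F_N\le C\Big(F_0+\delta\sigma_{t+1}+\frac\epsilon\delta\sigma_t\Big).\tag{8}$$

**Step 2: The final gap controls the earlier scale.** Let $(a_*,b_*,u_*)$ come from the branch probe $(t,0.4,0.3)$. Here $\pi=6/7$, so Lemma 7 gives $\phi\ge c\sigma_t$. Also $a_N-a_*\ge0.05$, while $b_N,u_N,u_*$ all lie within $\epsilon$ of $0.3$. Equations (7) and (6), together with $F\ge0$, give

$$c\sigma_t\le F(a_N,b_N,u_*)\le2F_N+C\epsilon^2\sigma_{t+1}.\tag{9}$$

**Step 3: The initial gap is small.** The probe $k=0$ has $\hat\pi=\pi=1$, so $\phi=0$. By (7), $F_0=\min_{a,b}F(a,b,u_0)$.

The merge probe $(t+1,0.5)$ supplies $b,\alpha^0,\alpha^1$ within $\epsilon$ of $0.5$ such that $D^0(\alpha^0,b)=D^1(\alpha^1,b)=0$. Choose $y$ with $\alpha^y\le\alpha^{1-y}$ and put $a=\alpha^{1-y}$. By (5),

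$$F_0\le F(a,b,u_0)\le D^y(a,b)+C\epsilon^2\sigma_{t+1}.$$

The merge probe $(t+1,0.7)$ supplies $\alpha',b'$ within $\epsilon$ of $0.7$ with $D^y(\alpha',b')=0$. The coordinates of $(a_N,b_N)$ are within $\epsilon$ of $(0.5,0.3)$. The segment joining these two points therefore contains a point $(\bar a,b)$ with $|\bar a-0.6|\le C\epsilon$. Joint convexity gives

$$m^y(\bar a,b)\le\max\{q^y(b_N)+4F_N,\ q^y(b')\}.$$

By Lemma 7, $q^y$ is $9\sigma_{t+1}$-Lipschitz on $[0.2,0.8]$. Hence $D^y(\bar a,b)\le4F_N+9\sigma_{t+1}$.

The function $D^y(\cdot,b)$ is convex and vanishes at $\alpha^y$. Since $0\le a-\alpha^y\le2\epsilon$ and $\bar a-\alpha^y\ge0.05$, we obtain $D^y(a,b)\le40\epsilon D^y(\bar a,b)$. Thus

$$F_0\le C\epsilon\,(F_N+\sigma_{t+1}).\tag{10}$$

**Step 4: Choose the spacing.** Substitute (10) into (8). For small $\epsilon_0$, the term $C\epsilon F_N$ can be absorbed on the left. Equation (9) then gives

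$$\sigma_t\le C_1\Big(\delta\sigma_{t+1}+\frac\epsilon\delta\sigma_t\Big)$$

for an absolute constant $C_1\ge1$ that does not depend on $N$. Take $N=\lfloor0.1/(C_1\epsilon)\rfloor$, which is positive for small $\epsilon_0$. Then $2C_1\epsilon\le\delta\le4C_1\epsilon$, so $\sigma_t\le8C_1^2\epsilon\,\sigma_{t+1}$. □

### B.4 The lower bound in Theorem 1

**A coin shared by two origins.** First suppose that the loss is differentiable and strongly convex, with $R\le r^2$ on all problems. If $\epsilon>\epsilon_0$, the claimed bound is immediate. Otherwise put $k=\lfloor(32\epsilon)^{-2}\rfloor$. Then $k\ge c\epsilon^{-2}$, and (3) gives $k\le n/2$.

Let $n-k$ windows start at a fair coin, and let the other $k$ reach the same coin at origin $H$ along private paths. The coin leads to two tracks, which only the first group observes. Let $\hat u,\hat u'$ be the target frequencies in the two groups. The fitted value $a$ at the coin satisfies

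$$(n-k)(p_0^{\hat u})'(a)+k\,(p_H^{\hat u'})'(a)=0.\tag{11}$$

The variable $Z=(\hat u'-1/2)^2$ has mean $1/(4k)$ and satisfies $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $|\hat u'-1/2|\ge1/(4\sqrt k)\ge8\epsilon$ with probability at least $3/16$.

Moreover, $\mathbb E(a-1/2)^2\le2r^2$ and $\mathbb E(\hat u-1/2)^2\le8r^2$. Both $a$ and $\hat u$ thus lie within $\epsilon$ of $1/2$, except with probability at most $10^{-3}$. On a sample with all three properties,

$$|\beta_0(a)-\hat u|\le5\epsilon,\qquad|\beta_H(a)-\hat u'|\ge4\epsilon .$$

Equation (11) and Lemma 7 give $k\sigma_H\le Cn\sigma_0$. Combining this with Proposition 2 yields

$$0<\sigma_H\le Cnr^2\sigma_0\le n(Cr)^{H+2}\sigma_H .$$

Therefore $r\ge c\,n^{-1/(H+2)}$.

**General convex losses.** Let $\ell$ have finite worst-case risk $r^2$, which is positive by (3). Define

$$\ell_j^y(f)=\min_g\big\{\ell^y(g)+j\|f-g\|^2\big\}+\|f\|^2/j .$$

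These losses are differentiable and strongly convex. Fix a sample, and let $L^*$ be its minimum empirical loss under $\ell$. Let $f_j^i$ be the forecasts fitted by $\ell_j$ on window $i$, and let $g_j^i$ be the corresponding inner minimizer. Comparison with a minimizer for $\ell$ gives

$$\sum_i\ell^{Y^i}(g_j^i)+j\sum_i\|f_j^i-g_j^i\|^2\le L^*+O(1/j).$$

The $g_j^i$ are bounded, and $f_j^i-g_j^i\to0$. By lower semicontinuity, every cluster point of the fitted tables is a minimizer for $\ell$.

Up to renaming states, there are finitely many samples of $n$ windows. For one sufficiently large $j$, every fitted table is therefore within $r$ of a minimizer for $\ell$ in the supremum norm. This $\ell_j$ has worst-case risk at most $4r^2$, and the smooth case applies. □

### B.5 The lower bound in Theorem 3

Let $r^2$ be the worst-case layered risk. Equation (3) supplies the term $1/n$. For the other term, we may assume $\epsilon\le\epsilon_0$.

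Partial minimization preserves the strong-convexity and smoothness bounds. Hence

$$\mu/2\le(p_t^{1/2})'(3/4)-(p_t^{1/2})'(1/4)\le\kappa\mu/2 .$$

By Lemma 7, the middle expression also lies between $c\sigma_t$ and $C\sigma_t$. Thus $\sigma_H\le C\kappa\sigma_0$. Proposition 2 gives $1\le C\kappa(Cr)^H$, so $r\ge c\kappa^{-1/H}$. □

## C Consistent block losses and linear forecasters

### C.1 Proof of Proposition 4

We use an elementary fact. If $G(d,e)$ has the same mean under all finitely supported laws with $\mathbb Ed=0$, then $G$ is affine in $d$ and independent of $e$. Indeed, take a finitely supported signed measure with zero mass and zero $d$-moment. Adding one common atom to its positive and negative parts centers both. The measure therefore annihilates $G$, which places each component of $G$ in the span of $1$ and the coordinates of $d$.

Let $h_s=(f_1,\dots,f_s;y_2,\dots,y_s)$. Define the revisions

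$$d_s=(y_{s+1},f_{s+1,1},\dots,f_{s+1,H-1})-f_s\quad(s<K),\qquad d_K=y^{(K)}-f_K.$$

The forecasts are conditional means given these histories exactly when $\mathbb E[d_s\mid h_s]=0$ for all $s$. Any history has positive probability under some such law, obtained by pairing each revision with its negative. Its continuation can be replaced by any other continuation with centered revisions.

We use backward induction on $s$. Assume that $G=\nabla_{f_k}\ell$ is independent of $f_{s+1},\dots,f_K$ for each $k\le s$. Replacing the continuation after one history $h_s$ preserves $\mathbb E[G\mid h_k]=0$, so it cannot change $\mathbb E[G\mid h_s]$. Every finitely supported law of later targets with $\mathbb Ey^{(s)}=f_s$ provides a continuation. The elementary fact gives

$$G=G_s(h_s)+B(h_s)\,(y^{(s)}-f_s).$$

Both coefficients are $C^1$ in the forecasts, as follows by evaluating $G$ at finitely many fixed targets.

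For $k=s$, consistency gives $G_s=0$. Thus $\nabla_{f_s}\ell$ vanishes at $y^{(s)}=f_s$, whatever the earlier forecasts.

For $k<s$, apply the same fact to the law of $(y_s,f_s)$ given $h_{s-1}$. It shows that $G_s$ is affine in $f_s$. Symmetry of second derivatives gives $\partial_{f_s}G=0$ at $y^{(s)}=f_s$, so $B=\partial_{f_s}G_s$. Hence $G$ is the affine function $G_s$ evaluated at $y^{(s)}$ in place of $f_s$, and it does not depend on $f_s$. By symmetry again, $\nabla_{f_s}\ell$ does not depend on earlier forecasts. This proves the formula at $s$ and continues the induction. □

### C.2 Proof of Corollary 5

Let $W^*$ be the true coefficient matrix. The error $e_t=y^{(t)}-W^*x_t$ is Gaussian and independent of observations through time $t$. Because $K\le L+1$, Proposition 4 shows that the matrix weights on forecast $t$ sum to a function $A(x_t)$ at $W^*$.

Up to end terms, the parameter gradient is $-\sum_t(x_t\otimes A(x_t))e_t$. The expected Hessian is $M=\mathbb E[x_tx_t^\top\otimes A(x_t)]$, since terms that differentiate the weights have conditional mean zero. The sandwich covariance is thus the long-run covariance of $Z(x_t)e_t$, where $Z(x)=M^{-1}(x\otimes A(x))$. It exists because these terms are uncorrelated at lags of $H$ or more.

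MSE corresponds to $Z_0(x)=(\Gamma^{-1}x)\otimes I$, with $\Gamma=\mathbb Ex_tx_t^\top$. Both matrices satisfy

$$\mathbb E[Z(x_t)(x_t^\top\otimes I)]=\mathbb E[Z_0(x_t)(x_t^\top\otimes I)]=I .$$

Every entry $\zeta$ of $Z-Z_0$ therefore has $\mathbb E[\zeta(x_t)x_t]=0$. It follows that $\mathbb E[\zeta(x_t)U]=0$ for every linear function $U$ of the series, because $\mathbb E[U\mid x_t]$ is linear in $x_t$.

For a coordinate $e$ of $e_t$ and two such functions $U,U'$, Gaussian integration by parts gives

$$\mathbb E[e\,\zeta(x_t)UU']=\operatorname{Cov}(e,U)\,\mathbb E[\zeta(x_t)U']+\operatorname{Cov}(e,U')\,\mathbb E[\zeta(x_t)U]=0 .$$

Each entry of $Z_0(x_s)e_s$ has the form $UU'$. The sequences $Z_0(x_t)e_t$ and $(Z-Z_0)(x_t)e_t$ are therefore uncorrelated at all lags. Their long-run covariances add, which proves the claim. □

### C.3 The detached linear forecaster

Let $\hat B$ be the least-squares matrix for regressing $x_{t+1}$ on $x_t$. It is the companion matrix of the fitted autoregressive coefficients $\hat a$. At a zero of the detached field, the rows of $W$ satisfy $W_1=\hat a^\top$ and $W_h=W_{h-1}\hat B$. This is the iterated forecast.

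For white noise, $\sqrt n\,\hat a$ is asymptotically standard normal. To first order, $W_h=(\hat a_h,\dots,\hat a_L,0,\dots,0)$ for $h\le L$, and $W_h=0$ for $h>L$. When $H\ge L$, the asymptotic covariance therefore has trace $L(L+1)/2$. Under MSE, each of the $LH$ coefficients has asymptotic variance one.
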